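# Counting the Scatterers of Rayleigh Product Channels: Second Order Freeness Is Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of scatterers separates a Rayleigh product channel from a conventional Rayleigh MIMO channel, but the rank does not reveal it once it exceeds the size of the smaller array. This paper determines how accurately it can be inferred from one noiseless realization of the channel matrix, when the numbers $T\le R$ of transmit and receive antennas grow at the same rate. For a fixed number of complex Gaussian factors, with every layer of scatterers larger than $T$ by at least a constant factor, the log-likelihood ratio between neighboring models is proved to be asymptotically a linear spectral statistic. The first and second order limits of free probability therefore carry all the information in the spectrum. For one layer of $S$ scatterers, uncorrelated antennas and unknown gain, we obtain the Fisher information in closed form, and the locally minimax error, which moment estimators approach. In this sense $S$ can be recovered exactly if and only if $S\le(1+o(1))T$. The total variation distance to the Rayleigh channel of equal power is $\mathrm{erf}(RT/(4S))+o(1)$. With uncorrelated antennas and $L$ layers whose sizes lie between $S\ge T$ and a fixed multiple of $S$, the unordered sizes can be estimated consistently if and only if $S\ll T^{1+1/L}$.

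## I. Introduction

When a signal reaches the receiver through a limited number of scattering objects, the matrix of a Multi-Input Multi-Output (MIMO) channel is a product of random matrices [2], [3]. The simplest such model is the Rayleigh product channel, whose only structural parameter besides the array sizes is the number $S$ of scatterers. This number governs the ergodic capacity [3], the outage capacity [1] and the diversity-multiplexing tradeoff [5]. It is not known to the system designer, and has to be fitted to measured channel matrices, as in [4].

The forward problem, from the model to the spectrum, is well understood. Zheng *et al.* [1] used second order free probability [7] to obtain a Central Limit Theorem (CLT) for the Linear Spectral Statistics (LSS) of the Rayleigh product channel. Related CLTs cover biorthogonal ensembles [8], longer products [9] and correlated channels [6]. For the inverse problem, there are estimators built from the first order limit [11] and from the second order limit [10], and a Cramér–Rao bound for free deconvolution is given in [12]. Onatski *et al.* [13] showed that the log-likelihood ratio of the eigenvalues is asymptotically an LSS when a white covariance matrix receives a weak rank-one perturbation. Li and Woodruff [14] bounded the total variation distance between a real Gaussian product and a Gaussian matrix. Their bounds locate the transition at $S\asymp RT$ when $R\asymp T$.

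We are not aware of a result that tells whether estimators based on LSS are optimal for product channels, or for perturbations of full rank around a general spectrum. A CLT cannot decide this, because it leaves open that the fine structure of the spectrum holds further information. We prove that it holds none, for complex Gaussian products of fixed length with $R\asymp T$ and layers larger than $(1+\epsilon)\min(R,T)$. One correlation matrix is allowed if the layers have size $O(T)$, so complex sample covariance matrices are included. For uncorrelated channels this yields the exact limits of scatterer counting. For example, if $R=T$ and $S=2T$, the best asymptotic standard deviation from one matrix is $7.5$ scatterers, however large $T$ is. The proof combines Schwinger–Dyson identities with a gradient bound that comes from total positivity. It needs no asymptotic expansion of the likelihood.

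Section II gives the model. Section III states the main result and the closed form of the information, and Section IV proves the main result. Section V derives the limits of estimation and detection, and Section VI concludes. Technical proofs are in the Appendices.

*Notations.* We write $\mathrm{Tr}$ for the trace of an $n\times n$ matrix and $\mathrm{tr}=\mathrm{Tr}/n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The Vandermonde determinant is $\Delta$, and $d_{\rm TV}$ is the total variation distance. A matrix is *scalar* if it is a multiple of $\mathbf I$. Constants $C$ do not depend on the dimensions.

## II. Rayleigh Product MIMO Channels

### A. Channel Model

Consider $T$ transmit antennas, $R\ge T$ receive antennas and $L\ge0$ layers with $S_1,\dots,S_L$ scatterers. Put $S_0=R$ and $S_{L+1}=n=T$. The channel is

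$$\mathbf H=\mathbf G_0\mathbf G_1\cdots\mathbf G_L\boldsymbol\Sigma^{1/2},\tag{1}$$

where the $S_j\times S_{j+1}$ matrices $\mathbf G_j$ are independent with i.i.d. $\mathcal{CN}(0,1/S_j)$ entries, and $\boldsymbol\Sigma$ is positive definite. The model of [1] is $L=1$, $\boldsymbol\Sigma=\mathbf I$. If some $S_j<n$, the rank of $\mathbf H$ reveals the smallest layer. Unless stated otherwise, all $S_j\ge n$.

Let $x_1<\dots<x_n$ be the eigenvalues of $\mathbf Q=\mathbf H^\dagger\mathbf H$, and let $y_i=\log x_i$ and $\partial_i=\partial/\partial y_i$. The observation is $\mathbf y=(y_1,\dots,y_n)$. If $\boldsymbol\Sigma=\gamma\mathbf I$, or if the eigenbasis of $\boldsymbol\Sigma$ is uniformly random, then $\mathbf H$ is bi-unitarily invariant, and observing $\mathbf y$ is equivalent to observing $\mathbf H$. For $\boldsymbol\Sigma=\gamma\mathbf I$ the condition $T\le R$ is no restriction, by transposition.

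Let $\mathbf W_0,\dots,\mathbf W_L$ be independent $n\times n$ Wishart matrices with densities proportional to $\det(\mathbf W)^{S_j-n}e^{-S_j\mathrm{Tr}\mathbf W}$. In distribution, $\mathbf Q$ is obtained from $\boldsymbol\Sigma$ by the *steps*

$$\mathbf B\ \longmapsto\ \mathbf Q'=\mathbf B^{1/2}\mathbf W_j\mathbf B^{1/2},\qquad j=L,\dots,0.\tag{2}$$

For $j\ge1$ this defines the model for real $S_j\ge n$, and for $S_j=\infty$ with $\mathbf W_j=\mathbf I$.

The joint law of $\mathbf y$ and the spectra of the $\mathbf W_j$ does not depend on the order of the steps, see [17]. Indeed, given these spectra, the steps amount to multiplication by independent bi-unitarily invariant matrices. Two such matrices $\mathbf A,\mathbf A'$ commute in distribution, because $\mathbf A\mathbf A'$ is bi-unitarily invariant and has the singular values of $\mathbf A'^\dagger\mathbf A^\dagger$.

### B. Neighboring Models

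Put $t_j=n/S_j$. We join two models by a path $s\in[0,1]$, on which $R$ and $T$ are fixed, $t_j=t_j(s)$ for $j\ge1$, and the correlation matrix is $\boldsymbol\Sigma e^{s\mathbf D/n}$. Here $\boldsymbol\Sigma$ and $\mathbf D$ are real and diagonal. A dot denotes $\partial/\partial s$. As $n\to\infty$ we assume the following.

- **A1)** $L$ is fixed and $t_0$ has a limit in $(0,1]$. For $j\ge1$, $t_j(s)$ converges uniformly to a constant in $[0,1)$.
- **A2)** $\|\boldsymbol\Sigma\|$, $\|\boldsymbol\Sigma^{-1}\|$ and $\|\mathbf D\|$ are bounded, and the joint empirical distribution of the diagonals of $\boldsymbol\Sigma$ and $\mathbf D$ converges. If some $t_j\to0$, then $\boldsymbol\Sigma$ and $\mathbf D$ are scalar.
- **A3)** Each $t_j$ is continuous on $[0,1]$, and positive and $C^1$ on $(0,1)$. Uniformly in $s$, we have $\dot t_j\to0$ and $n|\dot t_j|t_j^\kappa\le C$ for a fixed integer $\kappa\ge0$. Each Taylor coefficient at $u=0$ of
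$$\sum_{j=1}^L\frac{n\dot t_j\,u}{1+t_ju}\tag{3}$$
converges uniformly to a limit that does not depend on $s$.

These assumptions cover the addition of a fixed number of scatterers to a layer of size proportional to $n$. They also cover much larger changes of *wide* layers, meaning those with $t_j\to0$. We denote the law of $\mathbf y$ by $P_s$, its density by $p_s$, and the score by $\ell_s=\partial_s\log p_s$.

## III. Information in a Channel Realization

We first recall the limits supplied by free probability. We then show that they determine the likelihood ratio, and evaluate the result for one layer.

### A. First and Second Order Limits

A *word* of a step (2) is a product of copies of $\mathbf B$ and $\mathbf Q'$. In the first step we also allow the letters $\boldsymbol\Sigma^{-1}$ and $\mathbf D$.

**Lemma 1** (Genus expansion [7], [23]). *The joint cumulant of $r$ traces of words equals $n^{2-r}$ times a polynomial in $1/n$, $t_0,\dots,t_L$ and the numbers $\mathrm{tr}(\boldsymbol\Sigma^a\mathbf D^b)$.*

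For integer $S_j$ this is Wick's formula combined with Euler's formula. No negative power of $t_j$ occurs, because there are at most as many free indices of range $S_j$ as pairs of entries of $\mathbf G_j$. The moments of $\mathbf W_j$ are polynomials in $1/S_j$, so the identity extends to real and infinite $S_j$.

The spectrum of $\mathbf Q$ thus has a limit $\mu$, the free multiplicative convolution of Marčenko–Pastur laws with the limiting spectrum of $\boldsymbol\Sigma$. It has compact support and no atom at $0$. For polynomials $f$, the centered LSS $\mathrm{Tr}f(\mathbf Q)$ are jointly asymptotically Gaussian. The limits

$$V(f,k)=\lim\mathrm{Cov}\big(\mathrm{Tr}f(\mathbf Q),\mathrm{Tr}\,k(\mathbf Q)\big),\qquad b(f)=\lim\partial_s\,\mathbb E_s\mathrm{Tr}f(\mathbf Q)$$

exist uniformly in $s$ and do not depend on $s$. For $b$, note that $\mathbb E\,\mathrm{tr}f(\mathbf Q)$ is symmetric in $t_1,\dots,t_L$, and that (3) controls the derivatives of their power sums. We write $V(f)=V(f,f)$.

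For $\boldsymbol\Sigma=\mathbf I$ and $\mathbf D=\beta\mathbf I$ these limits are explicit. With the limiting values of the $t_j$, let

$$\zeta(u)=\frac{1+u}{u}\prod_{j=0}^L(1+t_ju),\q\qquad f(\zeta(u))=\sum_l\hat f_l\,u^l .$$

Let $h(u)=\sum_lh_lu^l$ be $\beta$ plus the limit of (3). Then

$$\int x^kd\mu=\frac1k\operatorname*{Res}_{u=0}\zeta(u)^k,\qquad V(f,k)=\sum_{l\ge1}l\,\hat f_l\,\hat k_{-l},\qquad b(f)=\sum_{l\ge1}h_{l-1}\hat f_{-l}.\tag{4}$$

The first two formulas are known for $0<t_j<1$ [9], and for $L=1$ they are the limits used in [1]. They extend to $0\le t_j\le1$ by Lemma 1. The third is the derivative of the first.

### B. Sufficiency of Linear Spectral Statistics

The information that polynomial LSS carry about the path is

$$\mathcal J=\sup_f\ \{2b(f)-V(f)\},\tag{5}$$

where $f$ runs over real polynomials. The Cramér–Rao inequality shows that $\mathcal J$ is asymptotically a lower bound on the Fisher information. Our main result is that nothing is lost.

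**Proposition 1.** *Under A1–A3, $\mathcal J$ is finite, and $\mathbb E_s\ell_s^2\to\mathcal J$ uniformly in $s\in(0,1)$. If $(f_d)$ is a maximizing sequence in (5), then for every $\delta>0$,*

$$\lim_{d\to\infty}\limsup_{n\to\infty}P_0\Big\{\Big|\log\frac{p_1}{p_0}-\big(\mathrm{Tr}f_d(\mathbf Q)-\mathbb E_0\mathrm{Tr}f_d(\mathbf Q)\big)+\frac{\mathcal J}2\Big|>\delta\Big\}=0.\tag{6}$$

*In particular, $d_{\rm TV}(P_0,P_1)\to\mathrm{erf}\big(\sqrt{\mathcal J/8}\big)$.*

*Proof:* The proof is given in Section IV.

Since $\mathcal J<\infty$, we have $b=V(f^*,\cdot)$ for an element $f^*$ of the completion of the polynomials under $V$. We call $f^*$ the *score function* of the path. It satisfies $\mathcal J=V(f^*)$, and $f_d\to f^*$.

By (6), the log-likelihood ratios of several paths with the same origin are jointly asymptotically Gaussian. The local experiments therefore converge to a Gaussian shift experiment [22, Ch. 9], whose information matrix is the Gram matrix of the score functions. For $L=0$, this shows that the Gaussian likelihood of the first $d$ traces, proposed in [10], loses no local information on the population eigenvalues as $d\to\infty$.

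### C. Closed Form for One Layer

Let $L=1$, $S=S_1$, $\boldsymbol\Sigma=\mathbf I$, $R/T\to\rho_0\in[1,\infty)$ and $S/T\to\rho\in(1,\infty)$. The direction $h=1$ multiplies the gain $\gamma$ by $e^{1/n}$. The direction $h=1/(u+\rho)$ adds one scatterer together with its power. Let $p$ be the largest root of

$$2p^3-(1+\rho_0+\rho)p^2+\rho_0\rho=0,\tag{7}$$

and put $q=\rho_0\rho/p^2$ and $c=(p-1)^2(1-q)$.

**Proposition 2.** *The score functions of these two directions are*

$$f_\gamma(x)=\sqrt{\rho_0\rho\,x+c},\qquad f_S(x)=\log\big(\sqrt{\rho_0\rho\,x+c}+\mathrm{sgn}(\rho-\rho_0)\sqrt c\,\big).$$

*Their Gram matrix has the entries*

$$\begin{aligned}
\mathcal J_{\gamma\gamma}&=\frac{q(4p-q)}8,\qquad \mathcal J_{\gamma S}=\frac q2-(\rho-p)\Big(1-\sqrt{1-q/\rho}\,\Big),\\
\mathcal J_{SS}&=-\frac12\log\Big(1-\frac q\rho\Big)-\log\Big(1+\frac{q(\rho-p)}{2\rho(\rho-q)}\Big).
\end{aligned}\tag{8}$$

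*Proof:* The proof is in Appendix A.

When the gain is unknown, the information on $S$ is therefore

$$\mathcal J_S=\mathcal J_{SS}-\mathcal J_{\gamma S}^2/\mathcal J_{\gamma\gamma}.\tag{9}$$

## IV. Conditional Expectations of Hidden Statistics

This section proves Proposition 1. Fix any sequence $s_n\in(0,1)$ and consider the model at $s_n$, writing $\boldsymbol\Sigma$ for its correlation matrix. We pass to subsequences without comment. A sequence $\phi=\phi_n(\mathbf y)$ is *asymptotically linear* if for every $\epsilon>0$ there is a polynomial $f$ with

$$\limsup\mathrm{Var}\big(\phi-\mathrm{Tr}f(\mathbf Q)\big)\le\epsilon.$$

The score of $\mathbf y$ is the conditional expectation of the score of the whole chain (2). It will reduce to conditional expectations of the following *hidden statistics* $X$:

- (a) $\log\det\mathbf W_j$, where $j\ge1$ is not wide and step $j$ is performed first;
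- (b) $\mathrm{Tr}(\mathbf D\mathbf W_0)$, where step $0$ is performed first;
- (c) $\mathrm{Tr}f(\mathbf W_0)$ for a polynomial $f$, where $\boldsymbol\Sigma$ is scalar and step $0$ is performed first.

We need four lemmas. The first is a Poincaré inequality.

**Lemma 2.** *The hidden statistics have bounded variance. If $k\in C^1[0,\infty)$ has a polynomially bounded derivative, then*

$$\limsup\mathrm{Var}\,\mathrm{Tr}\,k(\mathbf Q)\le C\int xk'(x)^2d\mu.$$

*If step $0$ is performed last and $\mathbf B$ is its input, then $\mathbb E\,\mathrm{tr}\mathbf B^{-1}\le C$ and $\mathrm{Var}\,\mathrm{Tr}\mathbf B^{-1}\le C$.*

The second says that a trace, when tested against regular functions of the spectrum, acts like a smooth deterministic displacement of the eigenvalues.

**Lemma 3.** *Let $X$ be a hidden statistic or a polynomial LSS of $\mathbf Q$. For every $\epsilon>0$ there is a polynomial $g$ such that*

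$$\limsup_{n\to\infty}\ \sup_\phi\Big|\mathrm{Cov}(X,\phi(\mathbf y))-\frac1n\mathbb E\sum_ig(x_i)\,\partial_i\phi\Big|\le\epsilon,\tag{10}$$

*where $\phi$ runs over the Lipschitz functions with $|\partial_i\phi|\le1$ for all $i$ and $\mathrm{Var}\,\phi\le1$.*

The third says that the conditional expectations are regular in this sense.

**Lemma 4.** *For each hidden statistic $X$ there are Lipschitz functions $\phi$ with $\|\mathbb E[X|\mathbf y]-\phi\|_2\to0$ and*

$$|\partial_i\phi|\le C,\qquad\frac1n\mathbb E\sum_i\frac{|\partial_i\phi|}{x_i}\le C.\tag{11}$$

The fourth transfers the score of the wide layers to $\mathbf W_0$. Put

$$\ell^{(j)}=\dot S_j\,\mathbb E[\log\det\mathbf W_j-\mathrm{Tr}\mathbf W_j\,|\,\mathbf y].$$

**Lemma 5.** *Along a subsequence, there is a polynomial $f$ such that the variance of $\sum_{j\ \rm wide}\ell^{(j)}-\mathbb E[\mathrm{Tr}f(\mathbf W_0)|\mathbf y]$ tends to zero.*

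Lemmas 2–5 are proved in Appendices B–E.

*Step 1: $\mathbb E[X|\mathbf y]$ is asymptotically linear.* Take $\phi$ from Lemma 4. Along a subsequence, the measures $n^{-1}\mathbb E\sum_i\partial_i\phi\,\delta_{x_i}$ converge, with all moments, to $\vartheta\,d\mu$. By (11), $|\vartheta|\le C$ and $\int\vartheta^2x^{-1}d\mu<\infty$.

Choose continuous functions $\vartheta_d$ with compact support in $(0,\infty)$, such that $|\vartheta_d|\le C$ and $\int(\vartheta_d-\vartheta)^2x^{-1}d\mu\to0$. Define $k_d$ by $xk_d'(x)=\vartheta_d(x)$, and let $\phi_d=\phi-\mathrm{Tr}\,k_d(\mathbf Q)$. The partial derivatives of $\phi_d$ are bounded uniformly in $d$, and by Lemma 2 so is its limiting variance. Moreover, $\int g(\vartheta-\vartheta_d)d\mu\to0$ for every polynomial $g$. Lemma 3 therefore gives

$$\lim_{d\to\infty}\limsup_{n\to\infty}|\mathrm{Cov}(Y,\phi_d)|=0\tag{12}$$

for $Y=X$ and for every polynomial LSS $Y$.

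Now choose a polynomial $f$ with $\int x(f'-\vartheta/x)^2d\mu\le\epsilon^2$. Since $\phi_d$ is a function of $\mathbf y$,

$$\mathrm{Var}\,\phi_d=\mathrm{Cov}(X,\phi_d)-\mathrm{Cov}(\mathrm{Tr}f(\mathbf Q),\phi_d)-\mathrm{Cov}(\mathrm{Tr}(k_d-f)(\mathbf Q),\phi_d)+o(1).$$

Let $n\to\infty$ and then $d\to\infty$. The first two terms vanish by (12), and the third is at most $C\epsilon$ in modulus by Lemma 2. One more use of Lemma 2 gives $\limsup\mathrm{Var}(\phi-\mathrm{Tr}f(\mathbf Q))\le C(\epsilon+\epsilon^2)$.

*Step 2: The Fisher information converges.* Up to an additive constant,

$$\ell_s=t_0^{-1}\mathbb E[\mathrm{Tr}(\mathbf D\mathbf W_0)|\mathbf y]+\sum_{j=1}^L\ell^{(j)},$$

where the first term is computed with step $0$ first. For every $j$, the variable $t_j^{-1}\mathbb E[\mathrm{Tr}\mathbf W_j-n|\mathbf y]$ is the score of the gain, so it is covered by (b) with $\mathbf D=\mathbf I$. If layer $j$ is not wide, then $\dot S_j=-n\dot t_j/t_j^2$ is bounded. Step 1 and Lemma 5 thus show that $\ell_s$ has bounded variance and is asymptotically linear.

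Since $\mathrm{Cov}(\ell_s,\mathrm{Tr}f(\mathbf Q))\to b(f)$, we have

$$\mathrm{Var}\big(\ell_s-\mathrm{Tr}f(\mathbf Q)\big)=\mathbb E_s\ell_s^2-2b(f)+V(f)+o(1).\tag{13}$$

The left side is nonnegative and can be made arbitrarily small. Hence $\mathcal J<\infty$ and $\mathbb E_s\ell_s^2\to\mathcal J$. The limit depends neither on $s_n$ nor on the subsequence, so the convergence is uniform.

*Step 3: The likelihood ratio.* Let $Z=\mathrm{Tr}f_d(\mathbf Q)-\mathbb E_0\mathrm{Tr}f_d(\mathbf Q)$, let $Z_M$ be $Z$ clipped to $[-M,M]$, and write $b=b(f_d)$. The function $r_s=\sqrt{p_s}\exp(-sZ_M/2+s^2b/4)$ satisfies $\dot r_s=\frac12(\ell_s-Z_M+sb)r_s$. Integrating in $s$ gives

$$\Big\|\sqrt{p_1/p_0}\;e^{-Z_M/2+b/4}-1\Big\|_{L^2(P_0)}\le\frac12e^{M/2+|b|/4}\sup_s\|\ell_s-Z_M+sb\|_{L^2(P_s)}.$$

Under $P_s$, the variable $Z$ converges with all moments to $\mathcal N(sb,V(f_d))$, uniformly in $s$. Both $b$ and $V(f_d)$ tend to $\mathcal J$ as $d\to\infty$. By (13), letting $n\to\infty$ and then $d\to\infty$ leaves only the clipping error on the right. That error is $O(e^{M/2-M^2/C})$, and $M\to\infty$ proves (6).

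It follows that $\log(p_1/p_0)$ converges in law to $\mathcal N(-\mathcal J/2,\mathcal J)$ under $P_0$. The limit of $d_{\rm TV}=\mathbb E_0(1-p_1/p_0)_+$ is then $\mathrm{erf}(\sqrt{\mathcal J/8})$. ∎

## V. Limits of Scatterer Counting

Throughout this section, $\boldsymbol\Sigma=\gamma\mathbf I$ and $R/T\to\rho_0\in[1,\infty)$. An estimator is any function of $\mathbf H$, and does not know $\gamma$.

### A. Estimation of One Layer

Let $L=1$ and $t=n/S$. For $d\ge2$, form the vector $\mathbf r$ with entries $r_k=\mathrm{tr}\mathbf Q^k/(\mathrm{tr}\mathbf Q)^k$, $2\le k\le d$. Let $\mathbf m(t)$ be the vector of the corresponding moments in (4), computed with $t_0=T/R$ and $t_1=t$. In particular $m_2=1+t_0+t$. Let $\mathbf C(t)$ have the entries $V(x^k-km_kx,\ x^l-lm_lx)$. Let $\mathbf w(t)$ be proportional to $(\mathbf C(t)+\mathbf I/d)^{-1}\mathbf m'(t)$, normalized by $\mathbf w^{\rm T}\mathbf m'=1$.

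Let $\tilde t$ be $r_2-1-t_0$ clipped to $[0,1]$, and put

$$\hat t=\tilde t+\mathbf w(\tilde t)^{\rm T}\big(\mathbf r-\mathbf m(\tilde t)\big).\tag{14}$$

Define $\hat S_d$ as the rank of $\mathbf H$ if this is less than $n$. Otherwise it is the integer nearest to $n/\hat t$, or $\infty$ if $\hat t\le0$. This is a one-step moment estimator in the spirit of [10].

**Proposition 3.** *Let $L=1$.*

1. *If $\limsup S/T\le1$, then $\lim_d\limsup_n\Pr\{\hat S_d\ne S\}=0$.*

2. *If $S/T\to\rho\in(1,\infty)$, then $\lim_d\lim_n\Pr\{\hat S_d\ne S\}=\mathrm{erfc}\big(\sqrt{\mathcal J_S/8}\big)$, with $\mathcal J_S$ given by (9). Every estimator $\hat S$ satisfies*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|S'-S|\le K,\ \gamma>0}\Pr\nolimits_{S',\gamma}\{\hat S\ne S'\}\ \ge\ \mathrm{erfc}\big(\sqrt{\mathcal J_S/8}\big).$$

3. *If $T\ll S\ll T^2$ and $e_n=\sqrt2\,S^2/(RT)$, then $(\hat S_2-S)/e_n$ converges in law to $\mathcal N(0,1)$. Every estimator satisfies, for every $a>0$,*
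$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|S'-S|\le Ke_n,\ \gamma>0}\Pr\nolimits_{S',\gamma}\{|\hat S-S'|>ae_n\}\ \ge\ \mathrm{erfc}(a/\sqrt2).$$

*Proof:* The proof is in Appendix F.

If $S/T\to\infty$, Proposition 1 with $h=0$ shows that the laws for $S$ and $S+1$ merge in total variation. Together with parts 1 and 2, this shows that exact recovery, locally uniformly in $S$, is possible if and only if $S\le(1+o(1))T$.

For $R=T$ and $S=2T$, the root of (7) is the golden ratio, and $\mathcal J_S\approx0.01784$. The optimal standard deviation is $\mathcal J_S^{-1/2}\approx7.5$, whereas $r_2$ alone gives $\sqrt{128}\approx11.3$. Higher moments therefore matter when $S\asymp T$. By part 3, they stop mattering when $S\gg T$.

### B. Distance to the Rayleigh Channel

**Proposition 4.** *Let $L=1$, and let $\mathbf H_\infty$ have i.i.d. $\mathcal{CN}(0,\gamma/R)$ entries. For every sequence $S\ge1$, the laws of the two matrices satisfy*

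$$d_{\rm TV}(\mathbf H,\mathbf H_\infty)=\mathrm{erf}\Big(\frac{RT}{4S}\Big)+o(1).$$

*Proof:* We may assume $n^2/S\to a\in[0,\infty]$. If $a=\infty$, the models are separated by the rank, or by $r_2=1+t_0+n/S+O_P(1/n)$.

If $a<\infty$, use the path $t_1(s)=sn/S$, for which $h(u)=au$. Here $\zeta$ is invariant under $u\mapsto1/(t_0u)$, so $\hat f_l=t_0^l\hat f_{-l}$. Then (4) and (5) give

$$\mathcal J=\sum_{l\ge1}\frac{h_{l-1}^2}{l\,t_0^l}.\tag{15}$$

Thus $\mathcal J=\frac12\lim(RT/S)^2$, and Proposition 1 applies. ∎

For complex channels with $R\asymp T$, this gives the exact profile of the transition located in [14]. A profile of the same type between Wishart and Wigner matrices was found in [15].

### C. Several Layers

The order of the layers cannot be identified, by Section II-A. Their sizes can be, but only in a range that shrinks with the depth. A sequence of thresholds of this kind occurs for Wishart matrices in [16].

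**Proposition 5.** *Fix $L\ge1$ and $A>1$, and let $S\ge T$. Suppose that $S_1,\dots,S_L$ are known to lie in $[S,AS]$. Their increasing rearrangement can be estimated with error $o_P(S)$, uniformly over this range, if and only if $S=o(T^{1+1/L})$.*

*Proof:* By the first formula in (4), the power sums $\sum_{j\ge1}t_j^k$ with $k\le L$ are polynomials in $t_0$ and the moments of orders $2,\dots,L+1$. Substituting the $r_k$ estimates them with error $O_P(1/n)$. The power sums of the numbers $S/S_j$ are then known with error $O_P((S/n)^L/n)$. This vanishes when $S=o(n^{1+1/L})$, and $L$ numbers depend continuously on their first $L$ power sums.

Otherwise, $n(n/S)^L$ has a finite limit along a subsequence. Take a monic polynomial $\Pi$ of degree $L$ with simple roots in $(1/A,1)$. For a small $\epsilon>0$, let $\tau_j(s)$ be the roots of $\Pi-s\epsilon$, and put $t_j(s)=(n/S)\tau_j(s)$. The first $L-1$ power sums are constant along the path, and the $L$-th is affine in $s$. Hence A3 holds with $\kappa=L-1$, and $h$ is a multiple of $u^L$.

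By Proposition 1, the total variation distance between the end points stays below $1$, although their sizes differ by a fixed fraction of $S$. Rounding the sizes to integers changes each law by $o(1)$, again by Proposition 1 with $h=0$. No estimator is consistent at both end points. ∎

## VI. Conclusions

For the complex Gaussian product channels covered by A1–A3, second order free probability describes the whole local statistical experiment generated by the spectrum. This gives the exact limits for counting the scatterers of an uncorrelated channel from one realization, and shows that moment estimators approach them. The results assume a noiseless channel matrix, a fixed number of layers and comparable array sizes. The closed form (8) is limited to one layer. Measurement noise, correlation at both arrays and growing depth are not treated here.

## Appendix A: Proof of Proposition 2

Let $\upsilon(z)=\int x(z-x)^{-1}d\mu(x)$. By (4) and Lagrange inversion, $\zeta(\upsilon(z))=z$ near infinity, and hence everywhere outside the convex hull of the support of $\mu$. So $\upsilon$ is injective there, and it maps $(-\infty,0)$ onto $(-1,0)$.

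Let $\mathcal C$ be a contour around the hull. Then $\upsilon$ maps the exterior of $\mathcal C$ onto the interior of a curve $\Gamma$ around $0$, which we orient positively. The point $-\rho$ lies outside $\Gamma$, because $\zeta(-\rho)=0$, while $\upsilon(0)=-1$ whenever $0$ is outside the hull. For $h=1$ or $h=1/(u+\rho)$, and a second such curve $\Gamma'$ inside $\Gamma$, formula (4) becomes

$$V(f,k)=\oint_\Gamma\oint_{\Gamma'}\frac{f(\zeta(u))\,k(\zeta(v))}{(u-v)^2}\frac{dv\,du}{(2\pi\imath)^2},\qquad b(f)=\oint_\Gamma f(\zeta(u))h(u)\frac{du}{2\pi\imath}.\tag{16}$$

By Runge's theorem, a function $f$ analytic near the hull belongs to the completion under $V$, and (16) holds for it. Writing $F=f\circ\zeta$, it is the score function as soon as

$$\oint_\Gamma F'(u)\,u^{-l}\frac{du}{2\pi\imath}=h_{l-1}\qquad\text{for all }l\ge1.\tag{17}$$

Equation (7) says that $2p+q=1+\rho_0+\rho$. Comparing coefficients, and evaluating at $u=-1$, gives

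$$(u+1)(u+\rho_0)(u+\rho)+cu=(u+p)^2(u+q).\tag{18}$$

If $\rho=\rho_0$, then $p=\rho$, $q=1$ and $c=0$. Otherwise $p$ lies strictly between $\rho$ and $\rho_0$, as the signs of the cubic (7) show. Setting $u=-p$ in (18) then gives $c>0$, and so $q<1$. The function

$$\sigma(u)=(u+p)\sqrt{1+q/u}=u+p+\frac q2+\frac{q(4p-q)}{8u}+O(u^{-2})$$

is analytic outside $[-q,0]$, and $\sigma^2=\rho_0\rho\,\zeta+c$ by (18).

If $\rho>\rho_0$, let $\mathcal C$ avoid $(-\infty,-c/(\rho_0\rho)]$ and put $E=[-q,0]$. If $\rho\le\rho_0$, both ratios exceed $1$ and the support of $\mu$ avoids $0$. In that case let $\mathcal C$ avoid $(-\infty,0]$ and put $E=[-1,0]$. In both cases $\Gamma$ encloses $E$, and on $\Gamma$ we have

$$f_\gamma\circ\zeta=\sigma,\qquad f_S\circ\zeta=\log\big(\sigma-\sigma(-\rho)\big).$$

The branches agree because both square roots are positive for small $u>0$.

A zero of $\sigma-\sigma(-\rho)$ must be a zero of $\zeta$. Checking the sign of $\sigma$ at $-1$, $-\rho_0$ and $-\rho$ shows that the only zero outside $E$ is a simple one at $-\rho$.

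Now expand $\Gamma$ to infinity in (17). For $f_\gamma$ the integral is $1$ if $l=1$, and $0$ otherwise. For $f_S$ it is $-(-\rho)^{-l}$, the coefficient of $u^{l-1}$ in $1/(u+\rho)$. This identifies the score functions.

The same deformation in (16) gives

$$\mathcal J_{\gamma\gamma}=\frac{q(4p-q)}8,\qquad\mathcal J_{\gamma S}=p+\frac q2-\rho-\sigma(-\rho),\qquad\mathcal J_{SS}=-\log\sigma'(-\rho).$$

In the last integral we first subtract $\log(u+\rho)$, which is analytic inside $\Gamma$. These expressions are (8). ∎

## Appendix B: Proof of Lemma 2

Consider one step $\mathbf B\mapsto\mathbf Q'$, with $N=S_j$. Let $\mathbf z$ and $\mathbf y'$ be the log-eigenvalues of $\mathbf B$ and $\mathbf Q'$, with eigenvectors $\mathbf e_k$ and $\mathbf v_i$. For a function $\phi(\mathbf y')$, the conditional expectation $\bar\phi=\mathbb E[\phi|\mathbf B]$ depends only on $\mathbf z$. First order perturbation theory gives

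$$\frac{\partial\bar\phi}{\partial z_k}=\mathbb E\Big[\sum_i|\mathbf v_i^\dagger\mathbf e_k|^2\,\partial_i\phi\ \Big|\ \mathbf B\Big].\tag{19}$$

The weights form a doubly stochastic matrix. Hence passing from $\phi$ to $\bar\phi$ increases neither the bound on the partial derivatives nor the expected squared norm of the gradient.

Given $\mathbf B$, the density of $\mathbf Q'$ is proportional to

$$\det(\mathbf Q')^{N-n}\exp(-N\,\mathrm{Tr}\,\mathbf B^{-1}\mathbf Q').\tag{20}$$

Minus its logarithm has the Hessian $\mathbf X\mapsto(N-n)\mathrm{Tr}\big((\mathbf Q'^{-1}\mathbf X)^2\big)$. The Brascamp–Lieb inequality [20] bounds a variance by the expected inverse Hessian form of the gradient. For $j\ge1$ it gives

$$\mathrm{Var}(\phi|\mathbf B)\le\frac1{N-n}\mathbb E\Big[\sum_i(\partial_i\phi)^2\Big|\mathbf B\Big]\le\frac Cn\mathbb E\Big[\sum_i(\partial_i\phi)^2\Big|\mathbf B\Big].\tag{21}$$

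This bounds the variance of (a). For (b) and (c), use Lemma 1.

Perform step $0$ last. The Gaussian Poincaré inequality gives

$$\mathrm{Var}(\mathrm{Tr}\,k(\mathbf Q)|\mathbf B)\le\frac2R\|\mathbf B\|\,\mathbb E[\mathrm{Tr}\,\mathbf Qk'(\mathbf Q)^2|\mathbf B].$$

By (19) and (21), the earlier steps add at most $C\,\mathbb E\,\mathrm{tr}\,\mathbf Q^2k'(\mathbf Q)^2$ to the variance. In the same way, $\mathrm{Var}\,\mathrm{Tr}\mathbf B^{-1}\le C\,\mathbb E\,\mathrm{tr}\mathbf B^{-2}$.

Each moment of $\|\mathbf W_j\|$, and of $\|\mathbf W_j^{-1}\|$ for $j\ge1$, is bounded for large $n$. This is standard for integer $S_j$. It extends to real $S_j$ because the density of $S_j\mathbf W_j$, relative to the law with $\lfloor S_j\rfloor$ degrees of freedom, is bounded in $L^2$. Since $\mu$ has compact support, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Consider one step $\mathbf B\mapsto\mathbf Q'$, with $N=S_j$. In this appendix, $x_i$, $y_i$ and $\mu$ refer to $\mathbf Q'$, and matrix entries are taken in the eigenbasis of $\mathbf Q'$. The first step is never wide.

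*1) Diagonal entries.* We claim that for every word $\boldsymbol\Xi$ and every $\epsilon>0$ there is a polynomial $g$ with

$$\limsup\frac1n\mathbb E\sum_i\big|\mathbb E[\Xi_{ii}|\mathbf y]-g(x_i)\big|\le\epsilon.\tag{22}$$

Suppose first that the step is wide. By Lemma 1, replacing each $\mathbf B$ by $\mathbf Q'$ changes $\boldsymbol\Xi$ by a matrix whose expected squared Frobenius norm is $o(n)$. This proves (22).

Now let $N=O(n)$. By Lemma 1 and the Cauchy–Schwarz inequality, there is $\eta\in L^2(\mu)$ such that $\mathrm{tr}(\boldsymbol\Xi k(\mathbf Q'))\to\int k\eta\,d\mu$ in $L^1$ for all polynomials $k$. The same inequality extends this to indicators of intervals whose end points are not atoms of $\mu$. Subtracting a suitable $g(\mathbf Q')$ from $\boldsymbol\Xi$, we may assume $\int|\eta|d\mu\le\epsilon$. With $\xi_i=\mathbb E[\Xi_{ii}|\mathbf y]$, it remains to show that $\limsup n^{-1}\mathbb E\sum|\xi_i|\le\epsilon$.

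Given $\mathbf B$ and $\mathbf y$, the eigenbasis has a density proportional to $\exp(-N\mathrm{Tr}\,\mathbf B^{-1}\mathbf Q')$ with respect to Haar measure. We integrate by parts along a rotation of two eigenvectors, the device that also underlies [21]. For $i\ne k$, let $\mathbf E$ be the matrix unit at position $(k,i)$. The corresponding complexified rotation changes the entries of a fixed matrix $\mathbf A$ by $[\mathbf A,\mathbf E]$, and does not change those of $\mathbf Q'$. It therefore changes $\mathrm{Tr}\,\mathbf B^{-1}\mathbf Q'$ by $(x_i-x_k)(\mathbf B^{-1})_{ik}$, and it changes $\Xi_{ki}$ by

$$\Xi_{kk}-\Xi_{ii}-(x_k-x_i)\sum(\Xi_1)_{kk}(\Xi_2)_{ii}.$$

The sum runs over the factorizations $\boldsymbol\Xi_1\mathbf Q'\boldsymbol\Xi_2$ of the words in $\boldsymbol\Xi$. Hence

$$\frac{\xi_k-\xi_i}{x_k-x_i}=\mathbb E\Big[\sum(\Xi_1)_{kk}(\Xi_2)_{ii}-N\,\Xi_{ki}(\mathbf B^{-1})_{ik}\ \Big|\ \mathbf y\Big].$$

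Multiply by $\sqrt{x_ix_k}$, take absolute values and sum. The matrix $\mathbf Q'^{1/2}\mathbf B^{-1}\mathbf Q'^{1/2}$ has the same spectrum as $\mathbf W_j$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{i\ne k}\frac{|\xi_i-\xi_k|}{2\sinh(|y_i-y_k|/2)}\le\mathbb E\Big[\mathrm{Tr}\mathbf Q'\sum\|\boldsymbol\Xi_1\|_F\|\boldsymbol\Xi_2\|_F+N\|\boldsymbol\Xi\|_F\|\mathbf W_j\|_F\Big]\le Cn^2.\tag{23}$$

For an integer $M$, divide the range $-M\le y\le M$ into dyadic intervals $I$ of length $2^{-l}$, shifting the grid slightly to avoid atoms. Write $i\in I$ when $y_i\in I$. The sum of $2^l$ over the levels at which $i$ and $k$ share an interval is at most $2/|y_i-y_k|$. By (23), for every $K$ there is a level $1\le l\le K$ with

$$\frac{2^l}{n^2}\,\mathbb E\sum_I\sum_{i,k\in I}|\xi_i-\xi_k|\le\frac CK.$$

If $I$ contains $n_I\ge\delta n2^{-l}$ eigenvalues, we use

$$\sum_{i\in I}|\xi_i|\le\Big|\sum_{i\in I}\xi_i\Big|+\frac1{n_I}\sum_{i,k\in I}|\xi_i-\xi_k|.$$

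The other intervals contain at most $2M\delta n$ eigenvalues in total. For these, and for the eigenvalues outside the grid, we use $\mathbb E\sum|\xi_i|^2\le Cn$. Altogether,

$$\limsup\frac1n\mathbb E\sum_i|\xi_i|\le\int|\eta|d\mu+\frac C{\delta K}+C\big(2M\delta+\mu\{|\log x|\ge M-1\}\big)^{1/2}.$$

Letting $K\to\infty$, then $\delta\to0$, and then $M\to\infty$ proves (22).

*2) Passing through a step.* Let $\mathcal S(\mathbf Q')$ be the set of sequences $X$ for which the conclusion of the lemma holds with $\mathbf Q'$ in place of $\mathbf Q$. Here complex $X$ and $g$ are allowed. This set is a linear space, contains the constants, and is closed under approximation in $\limsup\|\cdot\|_2$.

Suppose that $X\in\mathcal S(\mathbf B)$ is determined by the earlier steps. Then $\mathrm{Cov}(X,\phi)=\mathrm{Cov}(X,\bar\phi)$, and $\bar\phi$ is an admissible test function by (19). Up to an error $\epsilon+o(1)$, this covariance equals

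$$\frac1n\mathbb E\sum_kg(e^{z_k})\frac{\partial\bar\phi}{\partial z_k}=\frac1n\mathbb E\sum_ig(\mathbf B)_{ii}\,\partial_i\phi.$$

Since $\partial_i\phi$ is a function of $\mathbf y$, (22) shows that $X\in\mathcal S(\mathbf Q')$.

*3) Traces of words.* For a word $\mathbf A$, put

$$Y=\mathrm{Tr}(\mathbf Q'\mathbf A)-\mathrm{Tr}(\mathbf A\mathbf B)-\frac1N\sum_{\mathbf A=\mathbf A_1\mathbf Q'\mathbf A_2}\mathrm{Tr}(\mathbf Q'\mathbf A_1)\,\mathrm{Tr}(\mathbf A_2\mathbf B).$$

Integrating by parts in (20), along the complex vector field $\mathbf Q'\mathbf A\mathbf B$, gives the Schwinger–Dyson identity

$$\mathbb E[Y\phi]=\frac1N\mathbb E\sum_i(\mathbf A\mathbf B)_{ii}\,\partial_i\phi.$$

There is no boundary term. To see this, insert a cutoff in $\log\det\mathbf Q'$, whose derivative along the field is the polynomial $\mathrm{Tr}(\mathbf A\mathbf B)$. By (22), $Y\in\mathcal S(\mathbf Q')$.

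By Lemma 1, each product of two traces in $Y$, divided by $N$, equals a constant plus a linear combination of the two traces, up to $O(1/n)$ in $L^2$. The coefficients converge. These traces, like $\mathrm{Tr}(\mathbf A\mathbf B)$, contain fewer letters $\mathbf Q'$ than $\mathbf Q'\mathbf A$ does.

The trace of a word without $\mathbf Q'$ is deterministic in the first step. In a later step it is $\mathrm{Tr}\mathbf B^k$, which is covered by the previous step and part 2). Induction on the steps, and on the number of letters $\mathbf Q'$, shows that all traces of words belong to $\mathcal S(\mathbf Q)$.

This covers the polynomial LSS. It also covers (b) and (c), because in the first step $\mathbf W_j$ is conjugate to $\boldsymbol\Sigma^{-1}\mathbf Q'$ by a diagonal matrix. For (a), inequality (21) gives

$$\mathrm{Var}\big(\log\det\mathbf W_j-\mathrm{Tr}f(\mathbf W_j)\big)\le C\,\mathbb E\,\mathrm{tr}\big(\mathbf I-\mathbf W_jf'(\mathbf W_j)\big)^2,$$

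and a suitable polynomial $f$ makes the limit of the right side arbitrarily small. ∎

## Appendix D: Proof of Lemma 4

*1) Monotonicity.* By the Harish-Chandra–Itzykson–Zuber formula, the transition density of the ordered log-eigenvalues in step $j$ is proportional to

$$\frac{\Delta(e^{\mathbf y'})}{\Delta(e^{\mathbf z})}\,K(\mathbf y',\mathbf z),\qquad K=\det[w_j(y_i'-z_k)],\qquad w_j(z)=e^{(S_j-n+1)z-S_je^z},\tag{24}$$

see [18]. Up to positive factors that depend on one variable, $w_j(y-z)$ is $e^{xa}$ with $x=e^y$ and $a=-S_je^{-z}$. All its minors with increasing arguments are therefore positive.

Pick two of the $2n$ variables. Let $K^{00},K^{10},K^{01},K^{11}$ be the values of $K$ when neither, the first, the second or both are slightly increased. If one is a row variable and the other a column variable, Sylvester's identity writes $K^{00}K^{11}-K^{10}K^{01}$ as a product of two such minors, of sizes $n+1$ and $n-1$. If they are of the same kind, the three-term Plücker relation writes it as a product of two such minors of size $n$. Hence all mixed second derivatives of $\log K$ are nonnegative.

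Along the chain the Vandermonde factors cancel, except for the last one, which has the same property. The joint density $p$ of all the spectra thus satisfies $p(\mathbf v\vee\mathbf v')p(\mathbf v\wedge\mathbf v')\ge p(\mathbf v)p(\mathbf v')$. The case of repeated eigenvalues of $\boldsymbol\Sigma$ follows by continuity.

For such a density, the conditional expectation of an increasing function of some coordinates is increasing in the conditioning coordinates [19]. If $\mathbf z$ denotes the log-spectrum after the first step, this says

$$F\text{ increasing}\quad\Longrightarrow\quad\mathbb E[F(\mathbf z)|\mathbf y]\text{ increasing}.\tag{25}$$

Define $\lambda_j(\mathbf y)=\mathbb E[\log\det\mathbf W_j|\mathbf y]$ and $\omega(\mathbf y)=\mathbb E[\mathrm{Tr}\mathbf W_0|\mathbf y]$. These functions do not depend on the order of the steps. With step $j$ first, $\log\det\mathbf W_j=\sum z_k-\log\det\boldsymbol\Sigma$, so every $\lambda_j$ is increasing. Their sum is $\sum y_i-\log\det\boldsymbol\Sigma$. Hence

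$$0\le\partial_i\lambda_j\le1.\tag{26}$$

*2) Reduction of (b) and (c).* Perform step $0$ first, and let $\mathbf x'=e^{\mathbf z}$ and $F(\mathbf x')=\mathbb E[X|\mathbf x']$. Put

$$\Lambda(\mathbf a,\mathbf x')=\log\int\exp\mathrm{Tr}\big(\mathrm{diag}(\mathbf a)\,\mathbf U\,\mathrm{diag}(\mathbf x')\,\mathbf U^\dagger\big)\,d\mathbf U.$$

In case (b), $F=\sum_k(D_k/\Sigma_k)\,\partial\Lambda/\partial a_k$, evaluated at $a_k=-R/\Sigma_k$. The derivatives $\partial^2\Lambda/\partial a_k\partial x_i'$ are nonnegative by part 1). Their sum over $k$ is $1$, because adding $\epsilon$ to every $a_k$ adds $\epsilon\sum x_i'$ to $\Lambda$. Thus $\partial F/\partial x_i'$ is an average of the numbers $D_k/\Sigma_k$. In particular, the partial derivatives of $F_0=\mathbb E[\mathrm{Tr}\mathbf W_0|\mathbf x']$ are at least $1/\|\boldsymbol\Sigma\|$.

In both cases (b) and (c), let $\tilde F$ be $F$ with each $x_i'$ replaced by $\min(x_i',M)$. For a large constant $M$, the tail bound for $\|\mathbf W_0\|$ gives $\|F-\tilde F\|_2\to0$. Put $\phi=\mathbb E[\tilde F|\mathbf y]$. For a large $C$, the functions $C\sum z_k\pm\tilde F$ and $CF_0\pm\tilde F$ are increasing. By (25) and (26),

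$$|\partial_i\phi|\le C\,\partial_i\lambda_0\le C,\qquad|\partial_i\phi|\le C\,\partial_i\omega.$$

In case (a), take $\phi=\lambda_j$. It remains to prove the second bound in (11) for the increasing functions $\lambda_j$ and $\omega$.

*3) Small eigenvalues.* Now perform step $0$ last, with input $\mathbf B$, so that $\mathrm{Tr}\mathbf W_0=\mathrm{Tr}\,\mathbf B^{-1}\mathbf Q$. Add $\epsilon$ to every $x_i$. By (20), this multiplies the conditional density of the earlier steps and of the eigenbasis of $\mathbf Q$ by $\exp(-R\epsilon\,\mathrm{Tr}\mathbf B^{-1})$, up to normalization. Therefore

$$\begin{aligned}\sum_i\frac{\partial_i\lambda_j}{x_i}&=-R\,\mathrm{Cov}(\log\det\mathbf W_j,\mathrm{Tr}\mathbf B^{-1}\,|\,\mathbf y),\\ \sum_i\frac{\partial_i\omega}{x_i}&=\mathbb E[\mathrm{Tr}\mathbf B^{-1}|\mathbf y]-R\,\mathrm{Cov}(\mathrm{Tr}\mathbf W_0,\mathrm{Tr}\mathbf B^{-1}\,|\,\mathbf y).\end{aligned}$$

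Both have expectation $O(n)$, by Lemma 2 and the Cauchy–Schwarz inequality. ∎

## Appendix E: Proof of Lemma 5

By A2 we may take $\boldsymbol\Sigma=\mathbf I$, since a gain only shifts $\mathbf y$. The log-eigenvalues of $\mathbf W_j$ have a density proportional to $\Delta(e^{\mathbf z})\det[w_j^{(l)}(z_i)]_{0\le l<n}$. By (24) and Andréief's identity, the density of $\mathbf y$ has the same form, with the convolution $w=w_0*\cdots*w_L$ in place of $w_j$.

For a polynomial $\chi$, replace $w_j$ by $w_j+\epsilon\chi(-d/dz)w_j$ and renormalize. Let $X_{j,\chi}$ be the logarithmic derivative at $\epsilon=0$ of the resulting density of $\mathbf z$. The effect on $w$ does not depend on $j$, so

$$\mathbb E[X_{j,\chi}|\mathbf y]=\mathbb E[X_{0,\chi}|\mathbf y].\tag{27}$$

Write $N=S_j$ and $\nu=N-n$. The perturbation multiplies $\int e^{kz}w_j(z)dz$ by $1+\epsilon\chi(k)$. To first order, and up to a constant factor, increasing $N$ by $\epsilon$ does the same with

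$$\chi_j(k)=\psi(k+\nu+1)-k/N,$$

where $\psi$ is the digamma function. We therefore let $X_{j,\chi_j}$ be the centered variable $\log\det\mathbf W_j-\mathrm{Tr}\mathbf W_j$, and extend the notation linearly.

*1) An exact expansion.* Let $\pi_a$ be the orthonormal polynomials for the weight $x^\nu e^{-Nx}$. As $A$ runs over the $n$-element sets of nonnegative integers, the ratios $\det[\pi_a(x_i)]_{a\in A}/\det[\pi_a(x_i)]_{a<n}$ form an orthonormal basis of the symmetric functions of the spectrum of $\mathbf W_j$.

Let $\chi$ act on polynomials by $x^k\mapsto\chi(k)x^k$. By Andréief's identity, the coefficient of $X_{j,\chi}$ in this basis vanishes unless $A$ arises from $\{0,\dots,n-1\}$ by replacing one $a<n$ with one $a+r\ge n$. In that case the coefficient is

$$\langle\chi\pi_{a+r},\pi_a\rangle=\chi[a,a+1,\dots,a+r]\prod_{k=a+1}^{a+r}\sqrt{k(k+\nu)},\tag{28}$$

where the bracket is a divided difference. To verify (28), write the monic Laguerre polynomials in $\lambda=Nx$ as $e^{-\mathcal D}\lambda^a$, where $\mathcal D\lambda^k=k(k+\nu)\lambda^{k-1}$. Then

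$$e^{\mathcal D}\chi e^{-\mathcal D}\lambda^m=\sum_r\chi[m-r,\dots,m]\,\mathcal D^r\lambda^m,$$

and the ratio of consecutive squared norms is $k(k+\nu)$.

*2) Truncation of $\chi_j$.* Let layer $j$ be wide, put $t=t_j$, and let $\tilde\chi_j$ be the Taylor polynomial of $\chi_j$ at $k=n$ of degree $K=2\kappa+6$. We apply (28) to $\chi_j-\tilde\chi_j$.

For $r\le K$ there are boundedly many coefficients, and each is $O(N^{-K-1}(nN)^{K/2})=O(t^{K/2})$.

For $r>K$, the divided difference has modulus $r^{-1}\prod_k(k+\nu)^{-1}$. The squared coefficient is then $r^{-2}\prod_kk/(k+\nu)$, which is at most $r^{-2}(n)_r/(N)_r$ in terms of rising factorials. There are at most $r$ values of $a$, and Gauss's summation formula gives

$$\sum_{r>K}\frac{(n)_r}{(N)_r}=\frac{(n)_{K+1}}{(N)_{K+1}}\cdot\frac{N+K}{N-n-1}=O(t^{K+1}).$$

Hence $\|X_{j,\chi_j}-X_{j,\tilde\chi_j}\|_2=O(t^{K/2})$. Since $|\dot S_j|\le Ct^{-\kappa-2}$, replacing $\chi_j$ by $\tilde\chi_j$ changes the centered $\ell^{(j)}$ by $o(1)$ in $L^2$.

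*3) Transfer to $\mathbf W_0$.* For $r\ge1$ we have $\psi^{(r)}(N+1)/r!=(-1)^{r-1}N^{-r}(1+O(1/N))/r$. Therefore

$$\sum_{j\ \rm wide}\dot S_j\tilde\chi_j(k)=\text{const}+\sum_{r=1}^K\beta_r\Big(\frac{k-n}n\Big)^r,$$

where $\beta_1=O(\max|\dot t_j|)$ and, for $r\ge2$,

$$\beta_r=\frac{(-1)^r}r\sum_{j\ \rm wide}n\dot t_j\,t_j^{r-2}+O(\max|\dot t_j|).$$

By A3 these coefficients are bounded, so they converge along a subsequence.

By (27), it remains to consider $X_{0,\chi}$ for $\chi(k)=((k-n)/n)^r$. Its coefficients (28) tend to $t_0^{-r/2}$ for jumps of length $r$. They tend to zero for shorter jumps and vanish for longer ones.

The coefficients of the centered $\mathrm{Tr}f(\mathbf W_0)$ in the same basis are the corresponding entries of $f$ applied to the Jacobi matrix of the $\pi_a$. Near index $n$, this matrix has diagonal entries tending to $1+t_0$ and off-diagonal entries tending to $\sqrt{t_0}$. The polynomial defined by

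$$f(1+t_0+2\sqrt{t_0}\cos\theta)=2t_0^{-r/2}\cos r\theta$$

therefore has the same limiting coefficients, and $\mathrm{Var}(X_{0,\chi}-\mathrm{Tr}f(\mathbf W_0))\to0$. Summing over $r$ completes the proof. ∎

## Appendix F: Proof of Proposition 3

*1) The estimator.* For $S<n$ the rank equals $S$. Let $S\ge n$, and let $t$ converge in $[0,1]$. By Lemma 1 and the delta method, $n(\mathbf r-\mathbf m(t))$ converges to $\mathcal N(0,\mathbf C)$, and $\tilde t-t=O_P(1/n)$. Hence (14) gives

$$n(\hat t-t)\to\mathcal N(0,v_d),\qquad v_d=\mathbf w^{\rm T}\mathbf C\mathbf w.$$

Up to constants, the polynomials $x^k-km_kx$ span those $f$ with $b(f)=0$ in the gain direction $h=1$. Let $\mathcal I$ be the supremum of $b(f)^2/V(f)$ over these $f$, in the direction $h=u/(1+tu)$. The vector $\mathbf w$ minimizes $\mathbf w^{\rm T}(\mathbf C+\mathbf I/d)\mathbf w$ subject to $\mathbf w^{\rm T}\mathbf m'=1$, so $v_d\to1/\mathcal I$. Also, whenever $nt\to\infty$,

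$$n/\hat t-S=-(1+o_P(1))\,n(\hat t-t)/t^2.$$

If $t\to1/\rho\in(0,1)$, then $t^2u/(1+tu)=t-1/(u+\rho)$ in the limit, and therefore $t^4\mathcal I=\mathcal J_S$. Rounding gives the first claim of part 2. If $t\to0$, then (4) gives $v_2=2t_0^2$, which is the first claim of part 3.

*2) Exact recovery.* For part 1 we show that $\mathcal I=\infty$ at $t=1$. We use the capacity at high signal-to-noise ratio, $f(x)=\log(1+ax)$ with $a\to\infty$. Formula (16) remains valid for $\rho=1$ if $\mathcal C$ encloses $0$.

Put $\Pi(u)=u\zeta(u)$ and $u_a=\upsilon(-1/a)\in(-1,0)$. Then $a\Pi(u_a)=-u_a$ and $u_a\to-1$. On $\Gamma$,

$$f(\zeta(u))=\log\Big(1-\frac{u_a}u\Big)+\log\frac{u+a\Pi(u)}{u-u_a}.$$

The first term is analytic outside $\Gamma$ and the second inside. By (16), $b(f)=-u_a$ for $h=1$, and $b(f)=-\log(1+u_a)$ for $h=1/(1+u)$. Since $\Pi'\ge0$ and $\Pi(u)\ge(1+u)^3$ on $(-1,0)$, we also obtain

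$$V(f)=-\log\Pi(u_a)-\log\big(1+a\Pi'(u_a)\big)\le-3\log(1+u_a).$$

The function $f(x)+u_ax$ has zero shift in the gain direction, and its ratio $b^2/V$ tends to infinity with $a$. Polynomial approximation gives $\mathcal I=\infty$, so $v_d\to0$.

*3) Lower bounds.* In part 2, consider the models $S'=S+k$ and $\gamma=e^{k/S+\beta/n}$, with $k\in\mathbb Z$ and $\beta\in\mathbb R$. By Propositions 1 and 2, they converge to the Gaussian shift experiment with mean $(k,\beta)$ and information matrix (8).

By the asymptotic representation theorem [22, Th. 9.3], the local asymptotic risk of any estimator is at least the minimax risk in this limit experiment. Uniform priors on growing boxes show that the minimax probability of misidentifying $k$ is

$$\Pr\{|\mathcal N(0,1/\mathcal J_S)|>1/2\}=\mathrm{erfc}\big(\sqrt{\mathcal J_S/8}\big).$$

In part 3, let $\gamma=1$, and let $S'$ be the integer nearest to $S+\theta e_n$, with $\theta\in\mathbb R$. The linear path in $t$ has $h(u)=-\sqrt2\,t_0\theta u$, so $\mathcal J=\theta^2$ by (15). The limit experiment is $\mathcal N(\theta,1)$, and the same argument gives the stated bound. ∎

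## References

[1] Z. Zheng, L. Wei, R. Speicher, R. Müller, J. Hämäläinen, and J. Corander, "Outage capacity of Rayleigh product channels: a free probability approach," arXiv:1502.05516, 2015.

[2] D. Gesbert, H. Bölcskei, D. Gore, and A. Paulraj, "Outdoor MIMO wireless channels: models and performance prediction," *IEEE Trans. Commun.*, 2002.

[3] R. Müller, "A random matrix model of communication via antenna arrays," *IEEE Trans. Inf. Theory*, 2002.

[4] R. Müller and H. Hofstetter, "Confirmation of random matrix model for the antenna array channel by indoor measurements," *Proc. IEEE Antennas Propag. Soc. Int. Symp.*, 2001.

[5] S. Yang and J.-C. Belfiore, "Diversity-multiplexing tradeoff of double scattering MIMO channels," *IEEE Trans. Inf. Theory*, 2011.

[6] X. Zhang and S. Song, "Asymptotic mutual information analysis for double-scattering MIMO channels: a new approach by Gaussian tools," arXiv:2207.12709, 2022.

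[7] B. Collins, J. Mingo, P. Śniady, and R. Speicher, "Second order freeness and fluctuations of random matrices III," *Doc. Math.*, 2007.

[8] J. Breuer and M. Duits, "Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients," *J. Amer. Math. Soc.*, 2017.

[9] V. Gorin and Y. Sun, "Gaussian fluctuations for products of random matrices," *Amer. J. Math.*, 2022.

[10] N. R. Rao, J. Mingo, R. Speicher, and A. Edelman, "Statistical eigen-inference from large Wishart matrices," *Ann. Statist.*, 2008.

[11] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, 2008.

[12] R. Chhaibi, F. Gamboa, S. Kammoun, and M. Velasco, "Estimation of large covariance matrices via free deconvolution: computational and statistical aspects," arXiv:2305.05646, 2023.

[13] A. Onatski, M. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

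[14] Y. Li and D. Woodruff, "The product of Gaussian matrices is close to Gaussian," *Proc. APPROX/RANDOM*, 2021.

[15] M. Rácz and J. Richey, "A smooth transition from Wishart to GOE," *J. Theoret. Probab.*, 2019.

[16] D. Chételat and M. Wells, "The middle-scale asymptotics of Wishart matrices," *Ann. Statist.*, 2019.

[17] J. Ipsen and M. Kieburg, "Weak commutation relations and eigenvalue statistics for products of rectangular random matrices," *Phys. Rev. E*, 2014.

[18] A. Kuijlaars and D. Stivigny, "Singular values of products of random matrices and polynomial ensembles," *Random Matrices Theory Appl.*, 2014.

[19] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities I," *J. Multivariate Anal.*, 1980.

[20] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[21] P. Bourgade and H.-T. Yau, "The eigenvector moment flow and local quantum unique ergodicity," *Comm. Math. Phys.*, 2017.

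[22] A. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[23] J. Mingo and A. Nica, "Annular noncrossing permutations and partitions, and second-order asymptotics for random matrices," *Int. Math. Res. Not.*, 2004.
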